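# One Cube per Node: A Direct Proof that Boxes Represent Every DAG

Claude

*Autonomous unpublished manuscript*

## Abstract

Box embeddings encode a directed graph by predicting an edge from $i$ to $j$ when the box of $i$ covers a large enough fraction of the box of $j$. Boratko et al. showed that every directed acyclic graph (DAG) arises in this way. They start from an intersection representation of the undirected graph and then orient it. In this work, we prove their theorem with a single formula, which reads a cube for each node off its column of the adjacency matrix. The verification consists of two observations about intervals. Every edge receives probability exactly $1-\varepsilon$ and every non-edge at most $\varepsilon$, so one threshold serves all DAGs. Letting nodes share coordinates recovers the dimension and precision bounds of Boratko et al., again without any result on boxicity.

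## 1 Introduction

Taxonomies and citation networks are naturally modeled as DAGs, so a basic question about an embedding model is whether it can express all of them. For probabilistic box embeddings [9], Boratko et al. [4, Theorem 2] showed that the answer is yes. Theirs is the only earlier proof we know of, and it has four steps:

1. Invoke a theorem of Roberts [8] to obtain boxes that overlap exactly when their nodes are adjacent, ignoring direction.
2. Extract a threshold from the smallest relative overlap along an edge.
3. Add a coordinate whose side lengths are defined recursively from that threshold.
4. Check non-adjacent pairs, edges and reversed edges.

We show that the undirected representation is unnecessary. We give a closed formula for the boxes and check only edges and non-edges. Our contributions are:

- a short, self-contained proof of the representation theorem, which also yields cubes, a fixed threshold, and probabilities arbitrarily close to the adjacency matrix;
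- a proof of the accompanying dimension and precision bounds [4, Proposition 3] by the same argument and one union bound.

Section 3 states the results. The complete proofs are in Appendices A–C.

## 2 Background

Let $G=(V,E)$ be a finite DAG with $n$ nodes. We write $\Delta$ for its maximum degree and $\Delta_{\rm in}\le\Delta$ for its maximum in-degree. Its depth $D$ is the largest number of nodes on a directed path.

**Box embeddings.** Each node is assigned a product $\mathrm{Box}(j)=\prod_{k=1}^d I_k(j)$ of closed intervals of positive length. We call $I_k(j)$ the $k$-th *side* of the box. The probability and energy of a pair are

$$
P(i\mid j)=\frac{\mathrm{Vol}(\mathrm{Box}(i)\cap \mathrm{Box}(j))}{\mathrm{Vol}(\mathrm{Box}(j))}
=\prod_{k=1}^d\frac{|I_k(i)\cap I_k(j)|}{|I_k(j)|},
\qquad E_{\rm Box}(i,j)=-\ln P(i\mid j). \tag{1}
$$

Every factor in (1) lies in $[0,1]$. Translating or rescaling all boxes together leaves (1) unchanged, so they can always be placed inside $[0,1]^d$.

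An embedding *represents $G$ with threshold $\tau$* if, for all distinct $i,j$, the energy of $(i,j)$ is below $\tau$ exactly when $(i,j)\in E$. The diagonal is disregarded, as it must be in [4] too, since $P(i\mid i)=1$.

**Temperatures.** The T-Box energy of [4] is a smoothed form of (1). Let $\mathrm{LSE}_s(a,b)=s\ln(e^{a/s}+e^{b/s})$. For sides $I_k(i)=[x^-,x^+]$ and $I_k(j)=[y^-,y^+]$, the $k$-th factor is replaced by

$$
\frac{\mathrm{LSE}_\nu\big(-\mathrm{LSE}_s(-x^+,-y^+)-\mathrm{LSE}_s(x^-,y^-),\ 0\big)}{\mathrm{LSE}_\nu(y^+-y^-,\ 0)}. \tag{2}
$$

The intersection temperature $s>0$ and the volume temperature $\nu>0$ are parameters of the model. We allow them to depend on the nodes and on the coordinate.

## 3 Representational Capacity

**Theorem 1.** *Let $G$ be a DAG on $n$ nodes and let $0<\varepsilon<1/2$. There are cubes in $\mathbb R^n$ such that, for all distinct $i,j$,*

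$$
P(i\mid j)=1-\varepsilon\ \text{ if }(i,j)\in E,\qquad P(i\mid j)\le\varepsilon\ \text{ otherwise.}
$$

*In particular, they represent $G$ with threshold $\ln 2$.*

The proof is in Appendix A, and the idea is as follows. The cube of node $i$ lies in the half-space $x_i\ge0$ and coincides with it near the origin. The cubes of later nodes are so small that they see only this half-space. Each later node can therefore choose how much of its cube $i$ covers by sliding along axis $i$, and its choices on different axes do not interfere.

The argument in [4] is carried out with exact volumes, which is the zero-temperature case. Positive temperatures follow by continuity (Appendix B).

**Corollary 2.** *For all sufficiently small positive temperatures, the same cubes represent $G$ under the T-Box energy with threshold $\ln 2$.*

Boratko et al. also bound the dimension by $O((\Delta+2)\log n)$ and the storage by $O(D(\Delta+2)\log^2 n)$ bits per box. Our construction meets both bounds when nodes share coordinates (Appendix C).

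**Proposition 3.** *Every DAG with $n\ge2$ nodes is represented by cubes in dimension $2(\Delta_{\rm in}+1)(\lceil2\log_2 n\rceil+1)$, using $O(D(\Delta_{\rm in}+1)\log^2n)$ bits per cube.*

## 4 Related Work

**Box embeddings.** The model is due to Vilnis et al. [9]. The closest work is that of Boratko et al. [4]. We keep their idea of shrinking boxes geometrically along a topological order, and their use of depth to control precision. In their proof, disjointness excludes non-adjacent pairs and shrinking excludes reversed edges. In ours, all boxes overlap, and one inequality excludes both kinds of non-edge. Zhang et al. [10] study the inability of boxes to model directed cycles and extend the model to handle them.

**Boxicity.** Roberts [8] showed that every undirected graph is an intersection graph of boxes. Giving each node its own coordinate is familiar from the standard elementary proof of that fact. Chandran, Francis and Sivadasan [5] reached dimension $O(\Delta\log n)$ with random coordinates and a union bound. Appendix C follows that strategy, using the hashing scheme of a Bloom filter [3].

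Adiga, Chandran and Mathew [1] obtained dimension $O(k\log n)$ for $k$-degenerate graphs. Inserting their result into the argument of [4] would also replace $\Delta$ by $\Delta_{\rm in}$. We therefore claim the direct proof of Proposition 3 as new, but not the order of its bounds.

**Other representations of DAGs.** Lai, Endrullis and Moss [7] characterize the digraphs obtained by thresholding $|A_i\cap A_j|/|A_j|$ for finite sets $A_i$, a class that contains all DAGs. They also begin with one coordinate per node, but then add and remove points, so the resulting sets need not be boxes. Bhattacharjee and Dasgupta [2] show that every DAG has a translational embedding. Gokhale et al. [6] bound the dimension of inner-product embeddings of reachability.

## 5 Conclusion

A box representation of a DAG can be written down directly from its adjacency matrix and a topological order. Like the construction of [4], ours uses side lengths that decay exponentially. It is a statement about capacity, and it does not show that training will find such an embedding.

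## References

[1] A. Adiga, L. S. Chandran and R. Mathew. Cubicity, degeneracy, and crossing number. arXiv:1105.5225, 2011.

[2] R. Bhattacharjee and S. Dasgupta. What relations are reliably embeddable in Euclidean space? arXiv:1903.05347, 2019.

[3] B. H. Bloom. Space/time trade-offs in hash coding with allowable errors. *Communications of the ACM*, 13(7):422–426, 1970.

[4] M. Boratko, D. Zhang, N. Monath, L. Vilnis, K. L. Clarkson and A. McCallum. Capacity and bias of learned geometric embeddings for directed graphs. *NeurIPS*, 2021.

[5] L. S. Chandran, M. C. Francis and N. Sivadasan. Geometric representation of graphs in low dimension. arXiv:cs/0605013, 2006.

[6] P. Gokhale, P. Indyk, Y. Liu, S. Silwal, T. C. Wang and H. Xu. Compact geometric representations of hierarchies. arXiv:2606.18520, 2026.

[7] T. Lai, J. Endrullis and L. S. Moss. Majority digraphs. arXiv:1509.07567, 2015.

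[8] F. S. Roberts. On the boxicity and cubicity of a graph. In *Recent Progress in Combinatorics*, pages 301–310. Academic Press, 1969.

[9] L. Vilnis, X. Li, S. Murty and A. McCallum. Probabilistic embedding of knowledge graphs with box lattice measures. *ACL*, 2018.

[10] D. Zhang, M. Boratko, C. Musco and A. McCallum. Modeling transitivity and cyclicity in directed graphs via binary code box embeddings. *NeurIPS*, 2022.

## A Proof: Cubes Represent Every DAG

**Theorem 1.** *Let $G$ be a DAG on $n$ nodes and let $0<\varepsilon<1/2$. There are cubes in $\mathbb R^n$ such that, for all distinct $i,j$, we have $P(i\mid j)=1-\varepsilon$ if $(i,j)\in E$ and $P(i\mid j)\le\varepsilon$ otherwise.*

*Proof.* Number the nodes $1,\dots,n$ so that every edge goes from a smaller number to a larger one. Set

$$
\mathrm{Box}(j)=\varepsilon^{\,j}\prod_{k=1}^n\,[\,p_{kj}-1,\ p_{kj}\,],
\qquad
p_{kj}=\begin{cases}1&\text{if }k=j,\\ 1-\varepsilon&\text{if }(k,j)\in E,\\ \varepsilon&\text{otherwise.}\end{cases} \tag{3}
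$$

This is a cube of side length $\varepsilon^j$, and a fraction $p_{kj}$ of its $k$-th side lies to the right of $0$. Fix $i\ne j$.

i. The $i$-th side of $\mathrm{Box}(i)$ is $[0,\varepsilon^i]$, so $P(i\mid j)\le p_{ij}$. For a non-edge, this bound is $\varepsilon$.

ii. For an edge we have $i<j$, so every side of $\mathrm{Box}(j)$ lies in $J=[-\varepsilon^{i+1},\varepsilon^{i+1}]$. The $i$-th side of $\mathrm{Box}(i)$ contains the right half of $J$. Its other sides contain all of $J$, since $\varepsilon\le p_{ki}\le1-\varepsilon$ for $k\ne i$. Hence $P(i\mid j)=p_{ij}=1-\varepsilon$. $\square$

**Example.** Take the path $1\to2\to3$ and $\varepsilon=1/3$. After scaling by $81$, formula (3) gives

$$
\begin{aligned}
\mathrm{Box}(1)&=[0,27]\times[-18,9]\times[-18,9],\\
\mathrm{Box}(2)&=[-3,6]\times[0,9]\times[-6,3],\\
\mathrm{Box}(3)&=[-2,1]\times[-1,2]\times[0,3].
\end{aligned}
$$

Here $P(1\mid2)=P(2\mid3)=2/3$, while $P(1\mid3)=1/3$.

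## B Proof: Positive Temperatures

**Corollary 2.** *For all sufficiently small positive temperatures, the cubes (3) represent $G$ under the T-Box energy with threshold $\ln2$.*

*Proof.* We have $0\le \mathrm{LSE}_s(a,b)-\max(a,b)\le s\ln2$, and every side has positive length. So as the temperatures tend to $0$, each expression (2) tends to the corresponding factor of (1), and their product tends to $P(i\mid j)$. There are finitely many pairs, and none has $P(i\mid j)=1/2$. For small enough temperatures, every pair therefore stays on the same side of $1/2$. $\square$

## C Dimension and Precision

**Proposition 3.** *Every DAG with $n\ge2$ nodes is represented by cubes in dimension $2(\Delta_{\rm in}+1)(\lceil2\log_2 n\rceil+1)$, using $O(D(\Delta_{\rm in}+1)\log^2n)$ bits per cube.*

*Proof.* We replace the private coordinate of each node by a random set of coordinates. Let

$$
t=\lceil2\log_2n\rceil+1,\qquad d=2(\Delta_{\rm in}+1)\,t,\qquad \varepsilon=2^{-t-2}.
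$$

Split the $d$ coordinates into $t$ blocks of size $2(\Delta_{\rm in}+1)$. Each node $j$ forms a set $S_j$ by choosing one coordinate from every block, with all choices uniform and independent. Put

$$
T_j=S_j\cup\bigcup_{u:\,(u,j)\in E}S_u .
$$

This set occupies at most half of each block. If $i\ne j$ and $(i,j)\notin E$, then $S_i$ is independent of $T_j$, so $\Pr[S_i\subseteq T_j]\le2^{-t}$. Since $n(n-1)2^{-t}<1/2$, we can fix the choices so that, for all distinct $i,j$,

$$
S_i\subseteq T_j\iff(i,j)\in E. \tag{4}
$$

Let $\ell(j)\in\{0,\dots,D-1\}$ be the number of edges on a longest directed path ending at $j$. As in (3), set

$$
\mathrm{Box}(j)=\varepsilon^{\ell(j)}\prod_{k=1}^d\,[\,p_{kj}-1,\ p_{kj}\,],
\qquad
p_{kj}=\begin{cases}1&\text{if }k\in S_j,\\ 1/2&\text{if }k\in T_j\setminus S_j,\\ \varepsilon&\text{otherwise.}\end{cases} \tag{5}
$$

Fix $i\ne j$ and repeat the two observations of Appendix A.

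i. The sides of $\mathrm{Box}(i)$ indexed by $S_i$ equal $[0,\varepsilon^{\ell(i)}]$, so $P(i\mid j)\le\prod_{k\in S_i}p_{kj}$. For a non-edge, some factor is $\varepsilon$ by (4). Hence $P(i\mid j)\le2^{-t-2}$.

ii. For an edge we have $\ell(i)<\ell(j)$, so every side of $\mathrm{Box}(j)$ lies in $J=[-\varepsilon^{\ell(i)+1},\varepsilon^{\ell(i)+1}]$. The sides of $\mathrm{Box}(i)$ indexed by $S_i$ contain the right half of $J$, and the others contain all of $J$. Hence $P(i\mid j)=\prod_{k\in S_i}p_{kj}$, which is at least $2^{-t}$ by (4).

The cubes therefore represent $G$ with threshold $(t+1)\ln2$. No pair meets the threshold exactly, so the argument of Appendix B extends this to small positive temperatures.

Finally, every endpoint in (5) is an integer multiple of $\varepsilon^{D}=2^{-(t+2)D}$ in $[-1,1]$, and so fits in $(t+2)D+2$ bits. The $2d$ endpoints of a cube take $O(dtD)=O(D(\Delta_{\rm in}+1)\log^2n)$ bits in total. $\square$
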